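# The predicate complement cannot be eliminated from sequent calculi of partial predicates with induction

Claude

*Autonomous unpublished manuscript*

We extend the first-order sequent calculi for T-, F- and TF-consequence of partial quasiary predicates by cut, arithmetic and the induction rule. The composition of predicate complement is then not conservative, even when nothing is assumed about the partial predicate. The complement-free sequent "a predicate that holds unboundedly often holds on some α-large finite set" is derivable with the complement for every $\alpha<\varepsilon_0$. Without the complement it is derivable exactly for $\alpha<\omega^{\omega^\omega}$. A form of Higman's lemma is derivable only with the complement. Conservativity is not restored by any finite set of further rule schemes that are sound in the standard model and positive in their formula letters. If a complement-free hypothesis about the predicate is allowed, even transfinite induction along all definable well-founded relations cannot replace the complement.

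**Key words:** logic, partial predicate, predicate complement, sequent calculus, induction, conservativity.

## Introduction

Conditions that occur in programs are partial, because their evaluation may not terminate. The logics of quasiary predicates describe such conditions by Kleene's connectives and quantifiers, which are monotone. The predicate complement ∼ is not monotone: it is true exactly where its argument is undefined. It was brought into Floyd–Hoare logic to obtain sound rules for partial pre- and post-conditions [2, 3].

Nikitchenko, O. Shkilniak and S. Shkilniak [1] constructed complete first-order sequent calculi with and without the complement. By completeness, pure logic never needs the complement to prove a sequent that does not mention it. Reasoning about programs, however, also uses numbers and induction.

The aim of this work is to decide whether the complement remains dispensable in that setting. We add cut, arithmetic and induction to the calculi for T-, F- and TF-consequence, and obtain three negative answers.

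1. For a natural scale of termination statements, complement-free induction reaches exactly the ordinals below $\omega^{\omega^\omega}$, even with all true arithmetical sentences as axioms. With the complement it reaches every ordinal below $\varepsilon_0$. A form of Higman's lemma also separates the two systems (Theorems 6 and 7).
2. The gap persists for every finite set of additional sound rule schemes that are positive in their formula letters. Allowing the complement in their instances always proves a new complement-free sequent (Theorem 8).
3. From a complement-free hypothesis, one ordinary induction with the complement proves that a predicate stabilizes. Without the complement this cannot be proved from all sound axiom schemes of this kind together with transfinite induction along all definable well-founded relations (Theorem 9).

The closest earlier work concerns axiomatic truth. Halbach and Horsten [4] showed that Kripke's theory of truth is weaker in partial logic than in classical logic; see also [5]. That gap can be closed by transfinite induction [6] or by a suitable conditional [7]. It depends on the axioms for truth and appears in arithmetical theorems. In our first two results the partial predicate has no specific axioms, and all arithmetical truths may be assumed. Fast elimination of monotone or strictly positive cuts is known for Horn-like antecedents and in intuitionistic systems [8, 9]. Our antecedents contain ∀∃, and our lower bound does not eliminate cuts.

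Several ideas are borrowed. Evaluating the two sides of a sequent at different levels is the method of asymmetric interpretation (see [10]). Largeness of finite sets goes back to Ketonen and Solovay [11]. We also use Gentzen's jump [12], Schütte's search trees [13] and Feferman's arithmetical forcing [14].

Our terminology follows [1]. The definitions and facts needed from that paper are recalled below.

## 1. Composition systems and languages

Let $V$ be a set of names and $A$ a nonempty set of values. A *nominative set* is a partial function $d$ from $V$ to $A$. We write $d[x\mapsto a]$ for the result of assigning $a$ to $x$. An *R-predicate* $Q$ is given by two sets of nominative sets, its truth domain $T(Q)$ and its falsity domain $F(Q)$. It is a *P-predicate* if these are disjoint.

**Basic compositions.**

- Negation exchanges $T$ and $F$.
- Disjunction takes the union of the truth domains and the intersection of the falsity domains.
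- $\exists xQ$ is true at $d$ if $Q$ is true at some $d[x\mapsto a]$, and false at $d$ if $Q$ is false at all of them.
- $Ez$ is true where $z$ has a value and false elsewhere.
- An extended renomination is given by a map $\rho:V\to V\cup\{\bot\}$ that moves finitely many names. The value of $R_\rho Q$ at $d$ is that of $Q$ at $d\circ\rho$, where $d(\bot)$ is undefined. We write $R^{\bar u}_{\bar y}$ when $\rho$ sends $\bar u$ to $\bar y$ and fixes all other names.
- The predicate complement has $T({\sim}Q)=\overline{T(Q)\cup F(Q)}$ and $F({\sim}Q)=\varnothing$.

Formulas are built from predicate symbols by these compositions, and ∧, ∀ are the usual abbreviations. A formula without ∼ is *complement-free*. As in [1], there is an infinite set $V_T$ of names that are unessential for every predicate symbol. We fix distinct names $v_0,v_1,\ldots$ outside $V_T$.

**Readings.** Under the *T-reading* a formula *holds* at $d$ if $d$ is in its truth domain. Under the *F-reading* it holds at $d$ if $d$ is not in its falsity domain.

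A sequent $\Gamma\Rightarrow\Delta$, with Γ and Δ finite, is *valid* in an interpretation if some formula of Δ holds wherever all formulas of Γ hold. The two readings give T- and F-consequence, and TF-consequence is their conjunction. Under either reading, ∨, ∧, ∃, ∀ act classically on the property of holding.

Put
$$*\Phi={\sim}(\Phi\vee{\sim}Ev_0)\ \ \text{(T-reading)},\qquad *\Phi=\neg{\sim}(\neg\Phi\vee{\sim}Ev_0)\ \ \text{(F-reading)}.$$

**Statement 1.** *$*\Phi$ holds exactly where Φ does not hold.*

Indeed, both domains of ${\sim}Ev_0$ are empty. Hence $\Psi\vee{\sim}Ev_0$ has truth domain $T(\Psi)$ and empty falsity domain.

**The arithmetical language.** Fix a structure $\mathfrak N$ on $\mathbb N$ with at most countably many relations. They include $=$, $<$ and the graphs of zero, successor, addition and multiplication. Their symbols are called *total*. There is one further symbol $p$, which is unary.

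Free and bound variables are taken from two disjoint countably infinite subsets of $V_T$. For a total symbol $r$, the atom $r(x_1,\ldots,x_k)$ abbreviates $R^{v_1,\ldots,v_k}_{x_1,\ldots,x_k}r$, and similarly for $p(x)$. We distinguish three classes of formulas:

- *ordinary* formulas are built from $p(x)$ and the *total literals* $r(\bar x)$, $\neg r(\bar x)$ by $\vee,\wedge,\exists,\forall,*$;
- *positive* formulas are ordinary formulas without $*$, so they are complement-free;
- *arithmetical* formulas are positive formulas without $p$.

A *structure* is a pair $(M,P)$, where $M$ is a classical structure for the total symbols and $P\subseteq M$. It is *standard* if $M=\mathfrak N$. Ordinary formulas are evaluated in it classically, with both ¬ and $*$ read as negation. Every first-order statement about $M$ is equivalent to an arithmetical formula. Finite sets and sequences are coded in the usual way.

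**Interpretations.** A structure and a reading determine a P-interpretation $J(M,P)$ with set of values $M$.

- The symbol $r$ is true at $d$ if $(d(v_1),\ldots,d(v_k))$ is defined and belongs to $r^M$. Otherwise it is false.
- The symbol $p$ holds at $d$ exactly when $d(v_1)$ is defined and belongs to $P$. We take $F(p)=\varnothing$ for the T-reading and $T(p)=\varnothing$ for the F-reading.

**Statement 2.** *In $J(M,P)$:*

1. *if $d$ is defined on the free variables of an ordinary formula, then the formula holds at $d$ iff it is true in $(M,P)$ under $d$;*
2. *for any formula Φ, distinct names $\bar u$ and any $d$, the relation $\{\bar a\mid \Phi\text{ holds at }d[\bar u\mapsto\bar a]\}$ is definable in $(M,P)$ with parameters. If Φ is complement-free, the defining formula can be taken positive.*

*Proof.* Both parts follow by induction on the formula. In part 2 we treat Φ and ¬Φ together.

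The formula $\neg p$ holds nowhere under the T-reading and everywhere under the F-reading. Total symbols and $Ez$ give arithmetical relations. The compositions ∨, ∃ and their negations give ∨, ∃, ∧, ∀. For a renomination, $d[\bar u\mapsto\bar a]\circ\rho$ is obtained from $d\circ\rho$ by assigning components of $\bar a$ to the finitely many names that ρ sends into $\bar u$. Finally, whether ${\sim}\Phi$ or $\neg{\sim}\Phi$ holds is a Boolean function of whether Φ and ¬Φ hold. ∎

The following sequents of ordinary formulas are called *elementary*:

- $\varphi\Rightarrow\varphi$;
- $\varphi\vee\psi\Rightarrow\varphi,\psi$ and $\varphi\Rightarrow\varphi\vee\psi$ and $\psi\Rightarrow\varphi\vee\psi$;
- $\varphi,\psi\Rightarrow\varphi\wedge\psi$ and $\varphi\wedge\psi\Rightarrow\varphi$ and $\varphi\wedge\psi\Rightarrow\psi$;
- $\psi(y)\Rightarrow\exists x\psi(x)$ and $\forall x\psi(x)\Rightarrow\psi(y)$;
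- $\Rightarrow r(\bar x),\neg r(\bar x)$ and $r(\bar x),\neg r(\bar x)\Rightarrow$ for total $r$;
- $\Rightarrow\varphi,*\varphi$ and $\varphi,*\varphi\Rightarrow$.

## 2. Graded logical consequence relation

We measure by an ordinal how many new elements of $P$ must be found in order to pass from the antecedent of a positive sequent to its succedent.

Let Fin be the set of finite subsets of $\mathbb N$. An *up-set* is a subset of Fin closed under finite supersets. For an up-set $X$ put
$$DX=\{s\in\mathrm{Fin}\mid s\cup\{a\}\in X\text{ for infinitely many }a\}.$$
This is an up-set containing $X$. Define $D^0X=X$ and $D^{\beta+1}X=DD^\beta X$, taking unions at limit ordinals.

**Statement 3.** *The operators $D^\beta$ are monotone, and for up-sets $X,Y$:*
$$D^\gamma D^\beta X=D^{\beta+\gamma}X,\qquad D^\beta\varnothing=\varnothing,$$
$$D^\beta(X\cup Y)=D^\beta X\cup D^\beta Y,\qquad Y\cap D^\beta X\subseteq D^\beta(Y\cap X).$$

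For $D$ itself, the third property is the pigeonhole principle, and the fourth holds because $Y$ is an up-set. The rest follows by transfinite induction.

For a positive sentence φ with numerical parameters and an ordinal $\beta\ge1$, define an up-set $[\varphi]_\beta$. A true total literal has value Fin and a false one has value $\varnothing$. The other clauses are:
$$[p(a)]_\beta=\{s\mid a\in s\},\qquad [\varphi\vee\psi]_\beta=[\varphi]_\beta\cup[\psi]_\beta,\qquad [\varphi\wedge\psi]_\beta=[\varphi]_\beta\cap[\psi]_\beta,$$
$$[\forall x\psi]_\beta=\bigcap_a[\psi(a)]_\beta,\qquad [\exists x\psi]_\beta=D^\beta\bigcup_a[\psi(a)]_\beta .$$
The sets $[\varphi]_\beta$ increase with β. An arithmetical sentence has value Fin or $\varnothing$ according to its truth in $\mathfrak N$.

**Statement 4.** *$D^\gamma[\varphi]_\beta\subseteq[\varphi]_{\beta+\gamma}$.*

*Proof.* Use induction on φ. The values of $p(a)$ and of total literals are fixed by $D$. For ∨ use distributivity over unions, and for ∧ and ∀ use monotonicity. For ∃ the left side equals $D^{\beta+\gamma}\bigcup_a[\psi(a)]_\beta$, which is contained in $[\exists x\psi]_{\beta+\gamma}$. ∎

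Let $\lambda\ge1$ be an ordinal. A positive sequent *has grade* λ, written $\Gamma\models_\lambda\Delta$, if
$$\bigcap_{\varphi\in\Gamma}[\varphi]_\beta\ \subseteq\ \bigcup_{\psi\in\Delta}[\psi]_{\beta\cdot\lambda}$$
for all $\beta\ge1$ and all numerical values of the free variables. The relation is preserved when Γ, Δ or λ is increased.

**Theorem 1.** *The graded relation has the following properties.*

1. *Positive elementary sequents and arithmetical sequents true in $\mathfrak N$ have grade 1.*
2. *If $\Gamma\models_\lambda\Delta,\psi(a)$ for all $a$, then $\Gamma\models_\lambda\Delta,\forall x\psi$.*
3. *If $\psi(a),\Gamma\models_\lambda\Delta$ for all $a$, then $\exists x\psi,\Gamma\models_{\lambda+1}\Delta$.*
4. *If $\Gamma\models_\lambda\Delta,\varphi$ and $\varphi,\Gamma\models_\mu\Delta$, then $\Gamma\models_{\lambda\mu}\Delta$.*

*Proof.* Parts 1 and 2 are immediate from the definition. Fix values of the free variables. Let $Y_\beta$ be the intersection of the values of Γ at level β, and let $Z_\beta$ be the union of the values of Δ.

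For part 3, Statements 3 and 4 and the finiteness of Δ give
$$Y_\beta\cap D^\beta\bigcup_a[\psi(a)]_\beta\ \subseteq\ D^\beta\bigcup_a\big(Y_\beta\cap[\psi(a)]_\beta\big)\ \subseteq\ D^\beta Z_{\beta\lambda}\ \subseteq\ Z_{\beta\lambda+\beta}.$$

For part 4, an element of $Y_\beta$ lies in $Z_{\beta\lambda}$ or in $[\varphi]_{\beta\lambda}$. It also lies in $Y_{\beta\lambda}$. In the second case, the second premise at level βλ puts it in $Z_{\beta\lambda\mu}$. ∎

**Termination sequents.** A *family* is a nonempty set $\mathcal T$ of finite sequences of numbers that is closed under subsequences, has no infinite branch and is given by an arithmetical formula. The rank of a member is the least ordinal greater than the ranks of its one-term extensions. The rank of $\mathcal T$ is that of the empty sequence.

A finite set $\{a_1<\dots<a_m\}$ *controls* a sequence $(b_1,\ldots,b_m)$ if $b_i\le a_i$ for all $i$. The set is *$\mathcal T$-large* if it controls no member of $\mathcal T$. Since $\mathcal T$ is closed under subsequences, the large sets form an up-set.

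Write $s\subseteq p$ for $\forall y(y\notin s\vee p(y))$, and put
$$U=\forall x\exists y\,(x<y\wedge p(y)),\qquad B(\mathcal T)=\exists s\,(s\text{ is }\mathcal T\text{-large}\wedge s\subseteq p).$$
We denote the positive sequent $U\Rightarrow B(\mathcal T)$ by $\mathrm{Bar}(\mathcal T)$. It describes a loop that repeatedly picks a larger $a$ with $p(a)$, after which an opponent must extend a member of $\mathcal T$ by a number at most $a$. The sequent says that finitely many suitable picks stop the loop.

**Theorem 2.** *If $\mathrm{Bar}(\mathcal T)$ has grade λ, then λ exceeds the rank of $\mathcal T$.*

*Proof.* Let $L$ be the up-set of large sets. Then $[U]_1=\mathrm{Fin}$ and $[B(\mathcal T)]_\lambda=D^\lambda L$, so $\varnothing\in D^\lambda L$.

It remains to show, by induction on γ, that a set $s$ controlling a member $\bar b$ of rank at least γ is not in $D^\gamma L$. For $\gamma=0$ this is the definition of $L$, and the limit case is immediate. If $\bar b$ has rank at least $\gamma+1$, it has an extension $\bar bc$ of rank at least γ. For all sufficiently large $a$, the set $s\cup\{a\}$ controls $\bar bc$ and so is not in $D^\gamma L$. Hence $s\notin D^{\gamma+1}L$. ∎

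## 3. First-order sequent calculi with induction

Throughout, $C$ denotes any of the complement-free calculi $C^{QT},C^{QF},C^{QTF},C^{QTFR}$ of [1], and $C^\sim$ denotes any of the calculi with complement $C^{QCT},C^{QCF},C^{QCTR},C^{QCFR}$. The letters T, F, TF indicate the consequence relation. A final R means that all R-interpretations are admitted, rather than only P-interpretations.

We use only three properties of these calculi.

**(C1)** Each calculus is complete for its consequence relation [1, Theorem 16].

**(C2)** In each single interpretation of its class, closed sequents are valid and sequent forms preserve validity. For the TF-calculi either reading may be taken. This is the verification underlying [1, Theorems 9 and 10]. The forms without a new name are sound at each nominative set, and new names are taken from $V_T$.

**(C3)** For $z\in V_T$ not occurring in the conclusion, each calculus has the forms
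$$\frac{Ez,\,R^x_z\Phi,\,\Gamma\Rightarrow\Delta}{\exists x\Phi,\,\Gamma\Rightarrow\Delta},\qquad \frac{Ez,\,\Gamma\Rightarrow\Delta,\,\neg R^x_z\Phi}{\Gamma\Rightarrow\Delta,\,\neg\exists x\Phi},\qquad \frac{Ez,\,\Gamma\Rightarrow\Delta}{\Gamma\Rightarrow\Delta}.$$

The irrefutability calculus $C^{QIR}$ has classical rules for ¬, and our negative results do not concern it.

**Rule schemes.** A *scheme* $S_1,\ldots,S_m\,/\,S_0$, with $m\ge0$, consists of sequents whose formulas are built by ∨, ∧, ∃, ∀ from total literals and atoms $q(\bar y)$. The symbols $q$ are *letters*, of arbitrary arities.

The scheme is *correct* for given relations interpreting the letters if the truth of all premises, for all values of their variables, implies the same for the conclusion. It is *sound* if it is correct in $\mathfrak N$ for all relations.

**Example 1.** The following schemes are sound.

- Eq, without premises: $x=y,\ q(x)\Rightarrow q(y)$.
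- Ind: $\ y=x+1,\ q(x)\Rightarrow q(y)\ \ /\ \ x=0,\ q(x)\Rightarrow q(y)$.
- The loop invariant rule: $\ q(x),f(x,y)\Rightarrow q(y)\ \ /\ \ q(x),f^{+}(x,y)\Rightarrow q(y)$. Here $f$ is a letter, and $f^{+}(x,y)$ says that a coded finite $f$-path leads from $x$ to $y$.
- For a well-founded relation ≺ definable in $\mathfrak N$, the two schemes of *transfinite induction*:
$$\forall y\,(y\not\prec x\vee q(y))\Rightarrow q(x)\ \ /\ \ \Rightarrow q(x),$$
$$q(x)\Rightarrow\exists y\,(y\prec x\wedge q(y))\ \ /\ \ q(x)\Rightarrow .$$

An *instance* of a scheme is formed as follows. For each letter $q$, choose a formula Φ of the calculus and distinct names $\bar u$, and replace $q(\bar y)$ by $R^{\bar u}_{\bar y}\Phi$. In each sequent, add $Ex$ to the antecedent for each free variable $x$ of that sequent of the scheme. Then add the same side formulas to all sequents.

The bound variables of the scheme and the free variables of its premises are renamed so that they do not occur in the chosen formulas or the side formulas. The free variables of the conclusion may be replaced by any free variables.

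An *ordinary instance* is formed in the same way from ordinary formulas, using ordinary substitution and omitting the formulas $Ex$.

**The extended calculi.** Whenever an ordinary sequent is used as an axiom or called derivable, we understand that $Ex$ is added to its antecedent for each free variable $x$.

A *base* $\mathcal A$ is a set of positive sequents closed under substitution of free variables. It must contain the elementary sequents for total symbols and Peano arithmetic in the language of these symbols, including the equality axioms. A base is *arithmetical* if all its sequents are arithmetical and true in $\mathfrak N$. The largest arithmetical base is denoted Th.

Every set Σ of schemes is assumed to contain $\Sigma_0=\{\mathrm{Eq},\mathrm{Ind}\}$. The calculus $C[\mathcal A,\Sigma]$ extends $C$ by weakening, cut, the axioms $\mathcal A$ and all complement-free instances of Σ. The calculus $C^\sim[\mathcal A,\Sigma]$ is defined likewise, with the complement allowed everywhere.

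A structure satisfying $\mathcal A$ is a *positive model* of $(\mathcal A,\Sigma)$ if the schemes of Σ are correct for all relations definable in it by positive formulas with parameters. It is a *full model* if they are correct for all definable relations. For $\Sigma_0$ this is the difference between induction for formulas positive in $P$ and full induction.

**Theorem 3.** *Let $\mathcal K$ be a class of positive sequents containing $\mathcal A$ and the positive elementary sequents. Suppose that it is closed under weakening, cut, the usual eigenvariable rules for ∃ on the left and ∀ on the right, and the positive ordinary instances of Σ. Then every positive sequent outside $\mathcal K$ fails in some positive model of $(\mathcal A,\Sigma)$. The same holds for ordinary sequents and full models.*

*Proof.* Starting from the given sequent, build an increasing chain of sequents outside $\mathcal K$. Perform each of the following countably many tasks infinitely often.

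- Put a given formula on one of the two sides. This is possible by cut.
- If $\exists x\psi$ is on the left, or $\forall x\psi$ is on the right, add $\psi(z)$ to that side with a new $z$. This is possible by the eigenvariable rules.
- If the current sequent contains the conclusion of a given instance of a scheme, add one of its premises with new variables. This is possible because the current sequent can serve as the side formulas.

Take the free variables as elements, and declare an atom true if it eventually appears on the left. No sequent of the chain contains an elementary sequent. By induction on formulas, all formulas on the left are true and all formulas on the right are false.

No sequent of the chain contains an axiom, so $\mathcal A$ is satisfied. By the third task, if the conclusion of a scheme fails for relations defined by admitted formulas, then a premise fails. The equality axioms and Eq make $=$ a congruence. The quotient is the required model. ∎

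**Theorem 4 (soundness and completeness).** *A positive sequent is derivable in $C[\mathcal A,\Sigma]$ iff it is true in all positive models of $(\mathcal A,\Sigma)$. It is derivable in $C^\sim[\mathcal A,\Sigma]$ iff it is true in all full models.*

*Proof.* For soundness, let $(M,P)$ be a model of the relevant kind. We show that derivable sequents are valid in $J(M,P)$. By (C2) and Statement 2(1), only instances of schemes need checking.

Fix $d$ at which all left side formulas hold and no right side formula holds. Interpret each letter by the relation $\{\bar a\mid\Phi\text{ holds at }d[\bar u\mapsto\bar a]\}$. Changing the renamed variables affects neither these relations nor the side formulas. So validity of the premises of the instance makes the premises of the scheme true for these relations. By Statement 2(2) the scheme is correct for them, and the conclusion is satisfied at $d$.

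For completeness, apply Theorem 3 to the class of derivable positive, respectively ordinary, sequents. Each elementary sequent is an axiom or is derivable by (C1) and Statement 1.

The formulas $\varphi(\bar y)$ and $R^{\bar u}_{\bar y}\varphi(\bar u)$ denote the same predicate, since variables belong to $V_T$. By (C1) and cut they can be interchanged, also inside larger formulas. This gives the ordinary instances of Σ and, by (C3), the eigenvariable rules. The last form of (C3) removes $Ez$ when the free variable $z$ no longer occurs elsewhere. ∎

## 4. The counter-model existence theorem. The non-eliminability theorems

Call an ordinal $\Lambda>2$ *Σ-closed* if two conditions hold. First, the ordinals below Λ are closed under multiplication. Second, whenever the premises of a positive ordinary instance of Σ have grades below Λ, so does its conclusion.

**Theorem 5 (counter-model existence).** *Let Λ be Σ-closed. A positive sequent that has no grade below Λ fails in some positive model of $(\mathrm{Th},\Sigma)$. Hence it is not derivable in $C[\mathrm{Th},\Sigma]$.*

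*Proof.* By Theorem 1, the sequents having a grade below Λ form a class $\mathcal K$ as in Theorem 3. For ∃ on the left, note that $\lambda+1\le\lambda\cdot2$. Now apply Theorems 3 and 4. ∎

**Statement 5.** *The ordinal $\omega^{\omega^\omega}$ is $\Sigma_0$-closed.*

*Proof.* Instances of Eq have grade 1. Suppose the premise of an instance of Ind has grade λ, and fix the parameters. Then $\varphi(k),\Gamma\models_\lambda\Delta,\varphi(k+1)$ for all $k$. Theorem 1(4) gives $\varphi(0),\Gamma\models_{\lambda^k}\Delta,\varphi(k)$, so the conclusion has grade $\lambda^\omega$. If $\lambda\le\omega^{\omega^n}$, then $\lambda^2\le\lambda^\omega\le\omega^{\omega^{n+1}}$. ∎

**Reasoning in full models.** The sets definable with parameters in a full model form a model of the second-order system $\mathrm{ACA}_0$. We use the following theorems of that system:

- König's lemma for finitely branching trees [15, III.7.2];
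- a tree without infinite branches is well ordered by its Kleene–Brouwer ordering [15, V.1.3];
- if $X$ is a well-ordering, so is $\omega^X$, the lexicographic ordering of finite non-increasing sequences from $X$ [16];
- for each fixed $\alpha<\varepsilon_0$, the standard notations below α are well ordered [12];
- Higman's lemma: in every infinite sequence of words over a finite alphabet, some word is a subsequence of a later one [15, X.3.22].

**Statement 6.** *Suppose that, in a full model, the definition of $\mathcal T$ gives a tree without definable infinite branches. Then $\mathrm{Bar}(\mathcal T)$ is true in that model.*

*Proof.* Assume $U$, and enumerate $P$ in increasing order as $a_1,a_2,\ldots$. Every initial segment of this enumeration is coded. If none is large, the members of $\mathcal T$ with $b_i\le a_i$ form an infinite finitely branching tree. König's lemma gives an infinite branch, a contradiction. ∎

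The complement is already used in the first step: to name the *next* element of $P$, one must say that $p$ does not hold in between.

**The exact strength of complement-free induction.** For $\alpha<\varepsilon_0$, let $\mathcal T_\alpha$ be the family of strictly descending sequences of codes of ordinals below α. Its rank is α. We call its large sets *α-large*.

**Theorem 6.** *Let $\mathcal A$ be an arithmetical base and $\alpha<\varepsilon_0$. Then $\mathrm{Bar}(\mathcal T_\alpha)$ is derivable in $C^\sim[\mathcal A,\Sigma_0]$. It is derivable in $C[\mathcal A,\Sigma_0]$ iff $\alpha<\omega^{\omega^\omega}$.*

*Proof.* The first assertion follows from Statement 6 and Theorem 4. If $\alpha\ge\omega^{\omega^\omega}$, underivability follows from Theorem 2, Statement 5 and Theorem 5.

For $\alpha<\omega^{\omega^\omega}$, we argue in an arbitrary positive model satisfying $U$. Greek variables now range over its ordinal notations. Let $K(\eta,\beta)$ be the positive formula

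> for every $m$ there is a finite $s\subseteq p$ above $m$ that controls no descending sequence of ordinals from $[\beta,\eta)$.

It has three properties.

(a) *If $\eta\le\beta$, then $K(\eta,\beta)$.* A one-element set supplied by $U$ suffices.

(b) *$K(\eta,\beta)$ and $K(\beta,\delta)$ imply $K(\eta,\delta)$.* Take $s_1$ for the first formula and $s_2$ above $s_1$ for the second. Suppose $s_1\cup s_2$ controls a descending sequence in $[\delta,\eta)$. One of its first $|s_1|$ terms is below β. The last $|s_2|$ terms then contradict the choice of $s_2$.

(c) *If $K(\eta',\beta)$ for all $\eta'<\eta$, then $K(\eta,\beta)$.* Take $a>m$ in $P$. If no ordinal below η has code at most $a$, use $\{a\}$. Otherwise let $\eta'$ be the greatest such ordinal, take $s$ above $a$ for $K(\eta',\beta)$, and use $\{a\}\cup s$.

Define the positive formulas
$$G(\gamma)=\forall\beta\,K(\beta+\omega^\gamma,\beta),\qquad G^{<}(\gamma)=(\forall\gamma'<\gamma)\,G(\gamma').$$
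If $G(\gamma)$ holds, then (a), (b) and induction on $k$ give $K(\beta+\omega^\gamma k,\beta)$ for all $k$.

Every $\eta'<\beta+\omega^\gamma$ is at most β, or at most $\beta+\omega^{\gamma'}k$ for some $\gamma'<\gamma$ and some $k$. By (a), (b) and (c), it follows that $G^<(\gamma)$ implies $G(\gamma)$.

We claim that, for each standard $n$, $G^<(\gamma)$ implies $G^<(\gamma+\omega^n)$ for all γ. The case $n=0$ has just been proved. Assume the claim for $n$, and assume $G^<(\gamma)$. Induction on $k$ for the positive formula $G^<(\gamma+\omega^nk)$ proves this formula for all $k$. This gives $G^<(\gamma+\omega^{n+1})$.

Since $G^<(0)$ is true, we obtain $G(\omega^n)$, and hence $K(\omega^{\omega^n},0)$, for every standard $n$. Choosing $n$ with $\alpha\le\omega^{\omega^n}$ gives $B(\mathcal T_\alpha)$. By Theorem 4 the sequent is derivable. ∎

**Higman's lemma.** Let $\mathcal H_k$ be the family of sequences of codes of words over $k+1$ letters in which no word is a subsequence of a later one.

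**Theorem 7.** *The sequent $U\Rightarrow\forall k\,B(\mathcal H_k)$ is derivable in $C^\sim[\mathcal A,\Sigma_0]$ for every arithmetical base $\mathcal A$. It is not derivable in $C[\mathrm{Th},\Sigma_0]$.*

*Proof.* Derivability follows from Higman's lemma in $\mathrm{ACA}_0$, Statement 6 with parameter $k$, and Theorem 4.

By de Jongh and Parikh [17], the subsequence ordering on words over $k+1$ letters has a linear extension of type $\omega^{\omega^k}$. Its descending sequences belong to $\mathcal H_k$, so $\mathcal H_k$ has rank at least $\omega^{\omega^k}$. A grade of our sequent is a grade of every $\mathrm{Bar}(\mathcal H_k)$. By Theorem 2 it is at least $\omega^{\omega^\omega}$. Apply Statement 5 and Theorem 5. ∎

**Arbitrary finite systems of schemes.** One can add the missing principles as new schemes. The next theorem shows that the gap then reappears.

**Theorem 8 (non-eliminability).** *For every finite set $\Sigma\supseteq\Sigma_0$ of sound schemes there is a family $\mathcal T$ such that $\mathrm{Bar}(\mathcal T)$ is derivable in $C^\sim[\mathcal A,\Sigma]$ for every arithmetical base $\mathcal A$, but is not derivable in $C[\mathrm{Th},\Sigma]$.*

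*Proof.* We construct a tree Θ that searches for a counterexample to Σ. Its rank bounds the effect of Σ on grades, while with the complement Σ proves that Θ is well founded.

*The search tree.* List as $\varphi_0,\varphi_1,\ldots$ all sentences obtained by substituting numbers in subformulas of the schemes, with repetitions if necessary. The children of the root are labelled by the numerical instances of the conclusions of the schemes. After that, for $i=0,1,\ldots$, the label is extended in two steps.

1. Form two children, putting $\varphi_i$ on the left in one and on the right in the other.
2. If $\varphi_i=\exists x\psi$ was put on the left, or $\varphi_i=\forall x\psi$ on the right, form a child for each number $a$, adding $\psi(a)$ to that side. Otherwise form one child with the same label.

A node is terminal if its label contains a numerical instance of a premise or of an elementary sequent, a false total literal on the left, or a true total literal on the right. Since Σ is finite, Θ is defined by an arithmetical formula.

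Suppose Θ has an infinite branch. Interpret each letter by the tuples whose atoms appear on the left along the branch. By induction on the finitely many subformulas of the schemes, sentences on the left are true and sentences on the right are false. Then all premises are true for all values, while an instance of a conclusion is false. This contradicts soundness, so Θ is well founded.

Let $X$ be the Kleene–Brouwer ordering of Θ, and let ξ be its order type. The rank of Θ is at most ξ. Put
$$W=\omega^{\omega^{\omega^{X+1}}},\qquad \Lambda=\omega^{\omega^{\omega^{\xi+1}}}.$$
Let $\mathcal T$ be the family of descending sequences in $W$. Its rank is Λ.

*Derivability with the complement.* In a full model of $(\mathcal A,\Sigma)$, a definable infinite branch of Θ would give, by the argument above, definable relations for which a scheme is not correct. The induction on subformulas is external, so it applies in nonstandard models too.

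Thus Θ has no definable infinite branch in the model. By the listed theorems of $\mathrm{ACA}_0$, neither $X$ nor $W$ has a definable infinite descending sequence. Statement 6 and Theorem 4 give a derivation of $\mathrm{Bar}(\mathcal T)$.

*Underivability without the complement.* Consider a positive ordinary instance of a scheme whose premises have grade $\lambda\ge2$. Fix numerical values for the free variables of its conclusion, its side formulas and the parameters of the substituted formulas. In each label of Θ, replace the letters as in this instance and add the side formulas.

To treat several schemes at once, we let the subtree above an instance of a conclusion use only the subformulas and premises of that scheme. This does not affect the preceding arguments.

We claim that a node of rank ζ in a subtree belonging to our scheme gives a sequent of grade $\lambda^{\omega^{\zeta+1}}$. A terminal node gives a sequent of grade λ. At any other node, all children give sequents of grade $\kappa=\lambda^{\omega^\zeta}$, by the induction hypothesis. By Theorem 1 the node has grade $\kappa^2$, $\kappa+1$ or κ. Each is at most $\lambda^{\omega^{\zeta+1}}$, which proves the claim.

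The children of the root have rank less than ξ. Hence the conclusion of the instance has grade $\lambda^{\omega^\xi}$, independently of the chosen numerical values.

If $\lambda<\Lambda$, then $\lambda\le\omega^{\omega^\eta}$ for some $\eta<\omega^{\xi+1}$. Since $\eta+\xi<\omega^{\xi+1}$,
$$\lambda^{\omega^\xi}\le\omega^{\omega^{\eta+\xi}}<\Lambda .$$
The ordinals below Λ are also closed under multiplication. So Λ is Σ-closed, and Theorems 2 and 5 finish the proof. ∎

Finiteness cannot be dropped. If Σ contains all sound schemes without premises, then every positive sequent true in all standard structures is derivable without the complement. Even this system, however, is insufficient for reasoning from a hypothesis.

**Derivations from a hypothesis.** Let $\Sigma_\infty$ consist of $\Sigma_0$, all sound schemes without premises, and both transfinite induction schemes for every well-founded relation definable in $\mathfrak N$.

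Let $\mathrm{Alt}(s)$ say that $s$ codes a sequence $x_1<y_1<\dots<x_k<y_k$ with $k>x_1$. Consider the positive sequents
$$H:\quad \mathrm{Alt}(s),\ (\forall i\le k)\,p(x_i)\ \Rightarrow\ (\exists i\le k)\,p(y_i),$$
$$\mathrm{Stab}:\quad U\ \Rightarrow\ \exists x\forall y\,(y\le x\vee p(y)).$$
Here $k,x_i,y_i$ are read off from $s$, and indices start at 1. The hypothesis $H$ bounds the number of times $p$ can switch between holding and not holding. The sequent Stab says that if $p$ holds unboundedly often, then it eventually always holds.

**Theorem 9.** *Stab is derivable in $C^\sim[\mathcal A+H,\Sigma_0]$ for every arithmetical base $\mathcal A$. It is not derivable in $C[\mathrm{Th}+H,\Sigma_\infty]$.*

*Proof.* Suppose Stab fails in a full model. Then $P$ and its complement are both unbounded. Fix $x_1\in P$. By induction on $k$, there is a sequence $x_1<y_1<\dots<x_k<y_k$ with all $x_i\in P$ and all $y_i\notin P$. Taking $k=x_1+1$ contradicts $H$. Theorem 4 gives the first assertion.

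For the second, we construct a positive model in which Stab fails.

*Forcing.* For a finite binary string σ, write $\sigma\Vdash\varphi$ if φ is true in $(\mathfrak N,Y)$ for comeager many $Y$ extending σ. For each ordinary formula this relation is definable in $\mathfrak N$ [14]. It has the usual properties:

- forcing is preserved under extensions;
- finitely many sentences forced by one string are true together in some standard structure, and their consequences in standard structures are forced;
- $\sigma\Vdash*\varphi$ iff no extension of σ forces φ;
- if σ forces $\exists x\psi$, or $*\forall x\psi$, then some extension forces some $\psi(a)$, respectively some $*\psi(a)$.

For positive φ we have in addition:

(†) *If an extension of σ forces φ, then some $\sigma1^k$ forces φ. If an extension of σ forces $*\varphi$, then some $\sigma0^k$ forces $*\varphi$.*

Indeed, replacing the added digits by ones is a homeomorphism between basic open sets, and it only enlarges $Y$. Replacing them by zeros only shrinks $Y$.

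Let $M$ be a countable proper elementary extension of $\mathfrak N$. For each fixed formula, the definition of forcing and its first-order properties, including (†), transfer to strings coded in $M$.

*Construction of $P$.* Start with $\sigma_0=0^m$, where $m$ is nonstandard. Obtain each $\sigma_{n+1}$ from $\sigma_n$ by appending at most one block of equal digits. By (†), we can perform each of the following tasks in this way, infinitely often, for all positive formulas with parameters in $M$.

1. Force φ or $*\varphi$.
2. If $\exists x\psi$ is forced, force some $\psi(a)$. If $*\forall x\psi$ is forced, force some $*\psi(a)$.
3. Let ≺ be a well-founded relation definable in $\mathfrak N$, and let $\chi(x)$ be $\varphi(x)$ or $*\varphi(x)$. Let $Z$ be the set of those $a$ for which some extension of $\sigma_n$ forces $\chi(a)$. This set is definable in $M$. If it is nonempty, it has a ≺-minimal element $a$ by elementarity. Force $\chi(a)$.

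Task 1, applied to the atoms $p(a)$, makes the lengths cofinal in $M$. The union of the strings therefore defines a set $P\subseteq M$. By tasks 1 and 2 and induction on formulas, a positive sentence is true in $(M,P)$ iff some $\sigma_n$ forces it. It is false iff some $\sigma_n$ forces its negation.

*The schemes are correct.* A positive instance of a sound scheme without premises is true in every standard structure. So no string forces all its antecedent formulas and the negations of all its succedent formulas. This transfers to $M$, and the instance is true in $(M,P)$.

In task 3, the set defined by χ in $(M,P)$ is contained in $Z$. If $Z$ is nonempty, this set contains the chosen minimal element of $Z$. Thus every nonempty set defined by a positive formula, or by its negation, has a ≺-minimal element. This gives both transfinite induction schemes, and also Ind.

*$H$ is true and Stab is false.* Suppose a coded sequence violates $H$. Its first term lies in $P$, so $k>x_1\ge m$ and $k$ is nonstandard. The sequence lies within some $\sigma_n$, which would then have infinitely many changes of digit. But $\sigma_n$ consists of at most $n+1$ blocks. Hence $H$ is true.

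Finally, the infinite and co-infinite sets are comeager. So the empty string forces $U$ and the negation of the succedent of Stab. Thus Stab fails in a positive model of $(\mathrm{Th}+H,\Sigma_\infty)$, and Theorem 4 applies. ∎

## Conclusion

In pure first-order logic the predicate complement proves no new complement-free sequents. In the calculi for T-, F- and TF-consequence with arithmetic and induction, it does. Complement-free induction proves the termination sequents $\mathrm{Bar}(\mathcal T_\alpha)$ exactly for $\alpha<\omega^{\omega^\omega}$, and it does not prove the corresponding form of Higman's lemma. No finite set of sound schemes positive in their letters makes the complement conservative. Under a complement-free hypothesis, all sound axiom schemes of this kind and all definable transfinite inductions together fail to replace one ordinary induction with the complement.

We leave open whether, without hypotheses, true arithmetic and transfinite induction along all definable well-founded relations derive every positive sequent that is true in all standard structures.
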